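# Edge Labels and the Belief Propagation Threshold of Regular Ring-Linear LDPC Codes over Lee Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonzero parity-check entries, or labels, of a low-density parity-check (LDPC) code over $\mathbb Z/q\mathbb Z$ are customarily drawn uniformly from the units. We ask what this choice costs under belief propagation (BP) decoding over Lee channels. The degrees $3\le d_v<d_c$ are fixed, the block length tends to infinity, and the modulus $q$ is large but otherwise arbitrary. The Shannon limit on the normalized Lee weight then has order $q^{d_v/d_c}$. We prove that with uniform labels the BP threshold for symbol error probability is only $\Theta(q^{1/(d_c-1)})$, whatever the factorization of $q$. We also construct explicit unit labels for every regular Tanner graph. On locally tree-like graphs they bring the BP threshold within a factor $(\log q)^{O(1)}$ of the Shannon limit, and within a factor $O(\log q)$ when $q$ is a prime power. For $(3,6)$ codes, relabeling alone raises the threshold from order $q^{1/5}$ to $q^{1/2-o(1)}$. The results hold for both the memoryless and the constant Lee weight channel.

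## I. Introduction

The Lee metric [1] measures an error in $\mathbb Z/q\mathbb Z$ by its distance from zero on a cycle. Channels matched to it were described in [2]. More recently, code-based cryptography has motivated the study of sparse codes in this metric [3] and of error vectors of prescribed Lee weight [4].

Bariffi, Bartz, Liva and Rosenthal [5] analyzed regular LDPC codes over the memoryless and the constant Lee weight channel. Following [6], they draw the labels independently and uniformly from the units. They estimate the BP thresholds of the $(3,6)$ and $(4,8)$ ensembles for $5\le q\le 8$. In this range the $(3,6)$ threshold lies between 79% and 87% of the Shannon limit and grows with $q$.

In this paper we ask whether the threshold keeps pace with the Shannon limit as $q$ grows, and whether uniform units are the right labels. Both answers are negative. Fix $3\le d_v<d_c$, let the block length tend to infinity first, and let $q$ be large. The Shannon limit is asymptotic to $q^{d_v/d_c}/(2e)$. With uniform labels the threshold lies between $(1/8-o(1))\,q^{1/(d_c-1)}$ and a constant multiple of $q^{1/(d_c-1)}$. The same graphs, with other unit labels, have a threshold of at least
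$$
\frac{q^{d_v/d_c}}{14\,d_c\,w^{d_v}\log q},
$$
where $w$ is the $d_c$-th smallest prime not dividing $q$. This prime is $O(\log q)$ in general and is bounded when $q$ is a prime power. The gap to capacity therefore falls from $\Theta(\log q)$ to $O(\log\log q)$ nats per symbol. These statements are asymptotic, and we claim no improvement for the small moduli simulated in [5].

Uniform labels are standard in the analysis of nonbinary BP [7], and it is known that a larger alphabet need not improve the threshold [8]. Wang, Kulkarni and Poor [9] bounded BP thresholds over integer rings by a recursion for Bhattacharyya parameters, which we use. On a channel with subspace noise, regular ensembles stay away from capacity over large alphabets, while spatially coupled ensembles reach it [10]. Spatial coupling changes the graph, whereas we keep the graph fixed. Sparse Construction A lattices achieve the Gaussian capacity with constant degrees, but under lattice decoding and with a modulus that grows with the length [11]. Labels have also been optimized to improve the distance spectrum of individual checks [12], [13]. We know of no earlier result on the growth of the Lee-channel BP threshold with $q$, for any labeling.

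Our construction draws on several known ideas. Low-density lattice codes [14] give each equation one dominant coefficient, so that a sparse system can be solved iteratively. ZigZag-decodable codes [15] obtain a similar effect from shifts. We use $p$-adic dominance and solve the systems by lifting, as in Dixon's algorithm [16]. The solutions are combined by the Chinese remainder theorem, as in [17]. The new step is to use an edge coloring to place $d_c$ such systems, one per prime, in a single set of checks with almost no loss of redundancy.

Section II introduces the channels and the decoder. Section III constructs the labels and bounds their threshold. Section IV treats uniform labels, and Section V concludes.

## II. Preliminaries

Throughout, $3\le d_v<d_c$ are fixed, and
$$
\gamma:=d_v/d_c,\qquad k:=d_c-1\ge3 .
$$
Logarithms are natural unless a base is shown. Asymptotic notation refers to $q\to\infty$, with constants that may depend on the degrees. We write $\mathbb Z_q:=\mathbb Z/q\mathbb Z$ and represent its elements by the integers in $(-q/2,q/2]$. The Lee weight of $a$ is then $|a|$.

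### A. Lee Channels

Let $\delta_q$ be the mean Lee weight of a uniform symbol, and let $0<\delta<\delta_q$. The *memoryless Lee channel* adds independent errors with the Boltzmann distribution
$$
B(a)=\frac{e^{-\beta|a|}}{Z(\beta)},\qquad a\in\mathbb Z_q,
$$
where $\beta>0$ is chosen so that the mean weight is $\delta$. The *constant Lee weight channel* adds a uniformly chosen vector of length $n$ and Lee weight $\lfloor\delta n\rfloor$.

The parameter $\beta$ decreases with $\delta$. Summing geometric series shows that, if $\delta\to\infty$ and $\delta/q\to0$, then
$$
\beta\sim1/\delta,\qquad Z(\beta)\sim2/\beta,\qquad H(B)=\log(2e\delta)+o(1). \tag{1}
$$
For every $\delta$, an error symbol $E$ with law $B$ satisfies
$$
\mathbb P(|E|\ge\lambda)\le q\,e^{-\beta\lambda},\qquad B(0)\le2/\delta. \tag{2}
$$
The first bound uses $Z(\beta)\ge1$. The second follows from
$$
\delta Z(\beta)\le 2\sum_{0\le i\le q/2} i\,e^{-\beta i}\le2\Big(\sum_{0\le i\le q/2}e^{-\beta i}\Big)^2\le2Z(\beta)^2 .
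$$
The Shannon limit $\delta^\star_{\rm SH}$ for the rate $1-\gamma$ solves $H(B)=\gamma\log q$. By (1),
$$
\delta^\star_{\rm SH}\sim q^{\gamma}/(2e).
$$

### B. Regular LDPC Codes over Integer Rings

A regular Tanner graph is a simple bipartite graph with $n$ variable nodes (VNs) of degree $d_v$ and $m=\gamma n$ check nodes (CNs) of degree $d_c$. A *labeling* assigns a unit $h_{cv}$ of $\mathbb Z_q$ to each edge. It defines the code
$$
\Big\{\mathbf x\in\mathbb Z_q^n:\ \sum_{v\in\mathcal N(c)}h_{cv}x_v=0\text{ for every CN }c\Big\},
$$
whose rate is at least $1-\gamma$. The labeling is *uniform* if the labels are independent uniform units.

The distance between two VNs is the number of CNs on a shortest path between them. A sequence of graphs with $n\to\infty$ is *locally tree-like* if, for every radius, the expected fraction of VNs whose neighborhood of that radius contains a cycle tends to zero. This holds for the unstructured regular ensemble of [5] and for graphs of growing girth [18]. All statements about BP below concern such sequences.

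### C. Belief Propagation Decoding

By BP we mean the sum-product algorithm with channel law $B$ and uniform tie breaking. Let $P_\ell(\delta)$ be the limit superior, as $n\to\infty$, of the expected fraction of wrong symbols after $\ell$ iterations. We say that BP *succeeds at $\delta$* if $P_\ell(\delta)\to0$ as $\ell\to\infty$. The threshold $\delta^\star_{\rm BP}$ is the supremum of these $\delta$.

The quantity $P_\ell(\delta)$ is the same for both channels. Indeed, the empirical distribution of a constant-weight error vector converges in probability to $B$, by the method of types (see [4]). By exchangeability, any fixed number of its entries become independent with law $B$, and a decision after $\ell$ iterations involves boundedly many entries. We therefore work with the memoryless channel.

Let $s_c=\sum_vh_{cv}e_v$ be the syndromes of the error vector. On a cycle-free neighborhood of $v$, BP computes the posterior distribution of $e_v$ given the syndromes in that neighborhood [18]. It thus suffices to study the trees covering the labeled graphs, with independent errors on their VNs.

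For an edge $(v,c)$, let $T_\ell(v,c)$ be the tree of depth $\ell$ rooted at $v$ from which the branch through $c$ has been removed. Its labels and syndromes form the output of a channel $W_\ell$ with input $e_v$. The channel $W_0$ is trivial. For $\ell\ge1$, the channel $W_\ell$ is a product of $d_v-1$ *branch channels* $V_\ell$, one for each remaining CN at $v$. The final decision uses all $d_v$ branches.

A branch consists of a CN with labels $\mathbf h=(h_0,\dots,h_k)$ and syndrome $s$, together with $k$ subtrees with outputs $y_1,\dots,y_k$. Hence
$$
V_{\ell+1}(\mathbf h,s,\mathbf y\mid e)=\mathbb P(\mathbf h)\sum_{\substack{e_1,\dots,e_k\\ h_0e+\sum_ih_ie_i=s}}\ \prod_{i=1}^kB(e_i)\,W_{\ell,i}(y_i\mid e_i). \tag{3}
$$
For a fixed labeling, $\mathbb P(\mathbf h)$ is a point mass and the channels depend on the edge. For the uniform labeling they do not depend on the edge.

Define the Bhattacharyya parameters
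$$
z(x)=\sum_e\sqrt{B(e)B(e+x)},\qquad b_\ell(x)=\sum_y\sqrt{V_\ell(y\mid e)V_\ell(y\mid e+x)},
$$
$$
a_\ell(x)=\sum_{e,y}\sqrt{B(e)W_\ell(y\mid e)\,B(e+x)W_\ell(y\mid e+x)} .
$$
Changing $e$ in (3) only shifts $s$, so $b_\ell$ does not depend on $e$. All three functions are at most $1$, and they equal $1$ at $x=0$. Moreover, $a_\ell$ is the product of $z$ and the functions $b_\ell$ of the $d_v-1$ branches. Let $A_\ell$ be the supremum of $\sum_{x\ne0}a_\ell(x)$ over all edges.

The next lemma collects standard facts, including the recursion of [9], in the form that we need.

**Lemma II.1.** *For a fixed or a uniform labeling, the following hold.*

1. *We have*
$$
b_{\ell+1}(x)\le\sum_{x_1,\dots,x_k}\mathbb P\Big(h_0x+\sum_ih_ix_i=0\Big)\prod_{i=1}^ka_{\ell,i}(x_i).
$$
2. *If $A_\ell\le1/(8k^2)$ for some $\ell$, then BP succeeds.*
3. *If the root error of every tree $T_\ell(v,c)$ can be estimated with error probability at most $\varepsilon$, then $A_\ell\le2\sqrt{q\varepsilon}+q\varepsilon$.*

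*Proof.* For 1), insert (3) into the definition of $b_{\ell+1}$ and bound the square root of a sum by the sum of the square roots. The $x_i$ are the differences between the two sets of summation variables.

For 2), note that $h_0$ is a unit. Given the labels, each $(x_1,\dots,x_k)$ determines $x$, and the zero tuple gives $x=0$. Thus $\sum_{x\ne0}b_{\ell+1}(x)\le(1+A_\ell)^k-1\le2kA_\ell\le1$. Since $d_v-1\ge2$,
$$
A_{\ell+1}\le4k^2A_\ell^2\le A_\ell/2 .
$$
By the union-Bhattacharyya bound, the final decision after $\ell$ iterations is wrong with probability at most $A_\ell$, which tends to zero.

For 3), put $p(e,y)=B(e)W_\ell(y\mid e)$, $p_y=\sum_ep(e,y)$ and $r_y=p_y-\max_ep(e,y)$. Then $\sum_yr_y\le\varepsilon$ and $\sum_e\sqrt{p(e,y)}\le\sqrt{p_y}+\sqrt{qr_y}$. Therefore
$$
\sum_{x\neq0}a_\ell(x)=\sum_y\Big[\Big(\sum_e\sqrt{p(e,y)}\Big)^2-p_y\Big]\le\sum_y\big(2\sqrt{q\,p_yr_y}+qr_y\big),
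$$
and the Cauchy–Schwarz inequality gives the claim. ∎

**Lemma II.2.** *For every labeling, $\delta^\star_{\rm BP}\le\delta^\star_{\rm SH}$.*

*Proof.* There are at most $q^m$ syndrome vectors $\mathbf s$, so
$$
\frac1n\sum_vH(e_v\mid\mathbf s)\ge H(B)-\gamma\log q .
$$
For $\delta>\delta^\star_{\rm SH}$ the right-hand side is positive. By Fano's inequality, $P_\ell(\delta)$ is then bounded away from zero. ∎

## III. Labels That Attain the Shannon Exponent

### A. The Construction

Let $p_1<\dots<p_{d_c}$ be the $d_c$ smallest primes that do not divide $q$, and put $w:=p_{d_c}$. If $q$ is a prime power, then $w$ is at most the $(d_c+1)$-th prime. In general the product of all primes up to $w$ is at most $qw^{d_c}$, so Chebyshev's estimate gives $w=O(\log q)$. Set
$$
L:=\Big(\frac{q}{d_c\,w^{d_c-1}}\Big)^{1/d_c},\qquad N:=L^{d_v}\ge\frac{q^\gamma}{d_c\,w^{d_v}} . \tag{4}
$$
We assume that $L>1$, which holds for all large $q$. Let $t_j$ be the least integer with $p_j^{t_j}\ge L$, and put $M_j:=p_j^{t_j}$ and $t:=\max_jt_j$. Then
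$$
L\le M_j<wL,\qquad t\le1+(\log_2q)/d_c . \tag{5}
$$

By König's theorem [19], the edges of a bipartite graph of maximum degree $d_c$ can be colored with $d_c$ colors so that edges sharing a node receive different colors. Fix such a coloring of the Tanner graph. Each CN sees every color exactly once. Each VN $v$ sees a set $J(v)$ of $d_v$ colors.

**Definition III.1.** The *Chinese remainder labeling* gives the edge $(v,c)$ of color $i$ the label
$$
h_{cv}:=\prod_{j\notin J(v)}M_j\prod_{j\in J(v)\setminus\{i\}}p_j .
$$

These positive integers are coprime to $q$, so they are units. By (4) and (5),
$$
h_{cv}\le(wL)^{d_c-d_v}w^{d_v-1}=\frac{q}{d_cN}. \tag{6}
$$
In particular the labels have small Lee weight, in the spirit of [3].

**Example III.2.** Take $(d_v,d_c)=(3,6)$ and a large prime $q$. The six primes are $2,3,5,7,11,13$, and each $M_j$ has order $q^{1/6}$. A VN with $J(v)=\{1,2,3\}$ has the labels $15\Pi$, $10\Pi$ and $6\Pi$, where $\Pi=M_4M_5M_6$ has order $q^{1/2}$. This node disappears from every check modulo $M_4$, $M_5$ and $M_6$. Its error symbol will be recovered modulo $M_1M_2M_3$, which also has order $q^{1/2}$.

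### B. Correction of Bounded Errors

For an integer vector $\mathbf e$, let $\sigma_c:=\sum_vh_{cv}e_v$, computed over $\mathbb Z$. By (6), if all entries at $c$ satisfy $|e_v|<N/2$, then $|\sigma_c|<q/2$. In that case $\sigma_c$ equals the representative of the syndrome $s_c$.

**Lemma III.3** (Lifting). *The residue of $e_v$ modulo $\prod_{j\in J(v)}M_j$ can be computed from the integers $\sigma_c$, where $c$ ranges over the CNs adjacent to VNs at distance less than $t$ from $v$. If all these integers vanish, then the residue is zero.*

*Proof.* Fix a color $j$, and call a VN $u$ *active* if $j\in J(u)$. Let $v$ be active, and let $c$ be the CN joined to $v$ by the edge of color $j$. Definition III.1 has three consequences at $c$:

- the label $h_{cv}$ is not divisible by $p_j$;
- the label of every other active neighbor is divisible by $p_j$;
- the label of every inactive neighbor is divisible by $M_j$.

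Hence
$$
e_v\equiv h_{cv}^{-1}\Big(\sigma_c-\sum_{\substack{u\in\mathcal N(c)\setminus\{v\}\\ u\text{ active}}}h_{cu}e_u\Big)\pmod{M_j}. \tag{7}
$$
Start with the estimate $0$ at all active VNs, and update these estimates in parallel by (7). Every coefficient in the sum is divisible by $p_j$. Thus estimates that are correct modulo $p_j^{i}$, with $i<t_j$, become correct modulo $p_j^{i+1}$. After $t_j$ rounds they are correct modulo $M_j$.

The estimate at $v$ then depends only on the stated values $\sigma_c$, and it is zero if they all vanish. Doing this for each $j\in J(v)$ and applying the Chinese remainder theorem proves the lemma. ∎

The *lifting decoder* runs this procedure with the syndromes $s_c$ in place of $\sigma_c$. At each VN it outputs a representative of least absolute value of the computed residue.

**Theorem III.4** (Bounded errors). *Give any regular Tanner graph the Chinese remainder labeling. The lifting decoder corrects every error vector whose entries all have Lee weight less than $N/2$. It uses $O(n\log q)$ arithmetic operations on integers of $O(\log q)$ bits.*

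*Proof.* For such a vector, $s_c=\sigma_c$ at every CN. Lemma III.3 gives $e_v$ modulo an integer that is at least $L^{d_v}=N$, and this determines $e_v$. There are $d_c$ colors, each requiring at most $t=O(\log q)$ rounds. ∎

No assumption on cycles or expansion is needed here. The radius is optimal up to the factor $d_cw^{d_v}$. Indeed, if a code with $m$ checks corrects all vectors with entries of weight at most an integer $\lambda<q/2$, then counting syndromes gives $2\lambda+1\le q^\gamma$.

### C. Performance under Belief Propagation

Errors on a Lee channel are not bounded by $N/2$, so the lifting decoder alone does not give a vanishing error probability. To apply Lemma II.1 we must estimate a symbol with one of its checks removed. The lifting decoder uses all $d_v$ checks of the symbol, but the next lemma shows that one can be spared.

**Lemma III.5.** *Let $\mathbf e$ and $\mathbf e'$ be error patterns on $T_{2t}(v,c)$ with the same syndromes and with all entries of weight less than $N/2$. Then $e_v=e'_v$.*

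*Proof.* Put $\mathbf x=\mathbf e-\mathbf e'$, as an integer vector. Its entries satisfy $|x_u|<N$. By (6), it satisfies every check of the tree over $\mathbb Z$.

Let $u$ be a VN at depth $t$. The VNs at distance less than $t$ from $u$ have depths between $1$ and $2t-1$, so all their CNs belong to the tree. By Lemma III.3, $x_u$ is divisible by an integer that is at least $N$. Hence $x_u=0$.

Suppose now that $\mathbf x$ vanishes at depth $i+1$, and let $u$ have depth $i$. Any CN $c'$ directly below $u$ gives $h_{c'u}x_u=0$, so $x_u=0$. Induction up to the root gives $x_v=0$. ∎

**Theorem III.6** (Chinese remainder labels). *There is $q_0=q_0(d_v,d_c)$ such that the following holds for all $q\ge q_0$. For every locally tree-like sequence of regular Tanner graphs with the Chinese remainder labeling, BP succeeds on both Lee channels whenever*
$$
0<\delta\le\frac{q^{d_v/d_c}}{14\,d_c\,w^{d_v}\log q}.
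$$

*Proof.* By (4), $\delta\le\delta_1:=N/(14\log q)$. We have $\delta_1\to\infty$ and $\delta_1/q\to0$. By (1) and the monotonicity of $\beta$, it follows that $\beta N/2\ge(7-o(1))\log q$, uniformly in $\delta\le\delta_1$. Then (2) gives
$$
\mathbb P(|E|\ge N/2)\le q^{-6+o(1)} .
$$

By (5) and the inequality $\log_2d_c\le d_c/2$, the number of VNs in $T_{2t}(v,c)$ is at most
$$
(d_vd_c)^{2t}\le d_c^{4t}\le d_c^4\,q^2 .
$$
For large $q$, all errors in this tree therefore have weight less than $N/2$, except with probability at most $q^{-3}$.

Consider the estimator that searches for a pattern with the observed syndromes and with all entries of weight less than $N/2$, and returns its value at the root. By Lemma III.5, its error probability is at most $q^{-3}$. Part 3) of Lemma II.1 gives $A_{2t}\le3/q$. For $q\ge24k^2$, part 2) shows that BP succeeds. ∎

Combining this with Lemma II.2 determines the best possible exponent.

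**Corollary III.7.** *With the Chinese remainder labeling,*
$$
\frac{\delta^\star_{\rm SH}}{O\big((\log q)^{d_v+1}\big)}\le\delta^\star_{\rm BP}\le\delta^\star_{\rm SH}.
$$
*For prime powers $q$, the denominator is $O(\log q)$. The channel capacity at the threshold exceeds the design rate $(1-\gamma)\log q$ by $O(\log\log q)$ nats.*

*Proof.* Use Theorem III.6 and the bounds on $w$. By (1), the gap to capacity is $\gamma\log q-H(B)=\log(\delta^\star_{\rm SH}/\delta^\star_{\rm BP})+o(1)$. ∎

**Remark III.8.** In the range of Theorem III.6, the same union bound shows that the lifting decoder has symbol error probability at most $q^{-3}$ on the memoryless channel, for every regular graph and every length. Its messages have $O(\log q)$ bits, whereas a BP message is a vector of length $q$.

## IV. The Threshold for Uniform Labels

A check combines $k$ incoming symbols, each spread over about $\delta$ values. With uniform labels, one expects their sum to be informative only if $\delta^k$ is at most of order $q$. We now prove this for every modulus. The difficulty for composite $q$ is that multiplication by a random unit mixes a symbol only within its orbit.

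### A. Averages over Orbits

Let $u$ be a uniform unit, and put
$$
r(a):=\mathbb E\,e^{2\pi\mathrm i\,ua/q}.
$$
If $a$ has additive order $D$, then $ua$ is uniform among the $\varphi(D)$ elements of that order. The evaluation of Ramanujan's sum gives $r(a)=\mu(D)/\varphi(D)$, where $\mu$ is the Möbius function [20]. We write $\tau(D)$ for the number of divisors of $D$, and we use that $\tau(D)$ and $D/\varphi(D)$ are $D^{o(1)}$ [20]. The Fourier transform is $\hat f(j)=\sum_xf(x)e^{2\pi\mathrm i jx/q}$.

Call a nonnegative function on $\mathbb Z_q$ *centered* if it is a nonincreasing function of the Lee weight.

**Lemma IV.1.** *Let $f=g*g$ with $g$ centered, and let $j\neq0$ have order $D$. Then*
$$
0\le\sum_xf(x)\,r(jx)\le\frac{D}{\varphi(D)}f(0), \tag{8}
$$
$$
\sum_xf(x)\,|r(jx)|\le f(0)+\frac{\tau(D)}{\varphi(D)}\sum_xf(x). \tag{9}
$$
*Moreover, every $x\ne0$ satisfies*
$$
\sum_{j\in\mathbb Z_q}|r(jx)|\le|x|\,\tau(q). \tag{10}
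$$

*Proof.* Centered functions are the nonnegative combinations of indicators of arcs $I_\alpha=\{x:|x|\le\alpha\}$.

The convolution of the indicators of $I_\alpha$ and $I_{\alpha'}$ is centered. It is constant if one arc is the whole ring. Otherwise its increment from $x$ to $x+1$ is $\mathbf 1_{I_\alpha}(x+\alpha'+1)-\mathbf 1_{I_\alpha}(x-\alpha')$. This is nonpositive for $0\le x\le q/2-1$, because the first argument has at least the Lee weight of the second. Hence $f$ is a combination of arcs with total weight $f(0)$.

For $d\mid q$, an arc $I$ contains at most $1+|I|/d$ multiples of $d$. Thus
$$
d\sum_{x:\,d\mid x}f(x)\le d\,f(0)+\sum_xf(x). \tag{11}
$$

The sum in (8) is the average of $\hat f=\hat g^{\,2}\ge0$ over the elements of order $D$. The sum of $\hat f$ over all nonzero elements of order dividing $D$ equals $D\sum_{D\mid x}f(x)-\sum_xf(x)$. By (11) this is at most $Df(0)$, which proves (8).

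The element $jx$ has order $D/\gcd(x,D)$, so
$$
|r(jx)|\le\frac{\gcd(x,D)}{\varphi(D)}\le\frac1{\varphi(D)}\sum_{d\mid D}d\,\mathbf 1\{d\mid x\}.
$$
Multiply by $f(x)$, sum over $x\ne0$, and apply (11) to each divisor $d$. Adding the term $x=0$ gives (9).

Finally, as $j$ varies, $jx$ takes each value in the subgroup generated by $x$ exactly $\gcd(x,q)\le|x|$ times. The elements of any one order contribute at most $1$ to the sum of $|r|$ over this subgroup. This proves (10). ∎

### B. Successful Decoding

**Theorem IV.2** (Uniform labels, lower bound). *Let $0<\varepsilon<1/8$, and let $q$ be sufficiently large in terms of $\varepsilon$ and the degrees. With uniform labels, BP succeeds on both Lee channels whenever*
$$
0<\delta\le(1/8-\varepsilon)\,q^{1/(d_c-1)} .
$$

*Proof.* We have $z=\sqrt B*\sqrt B$. Put
$$
\Gamma:=\sum_xz(x)=\frac{Z(\beta/2)^2}{Z(\beta)} .
$$
The derivative of $\log\Gamma$ in $\beta$ is the mean weight at $\beta$ minus the mean weight at $\beta/2$, which is negative. So $\Gamma$ increases with $\delta$. By (1), $\Gamma\sim8\delta$ at the largest permitted $\delta$. For large $q$, we therefore have $\Gamma^k\le(1-\varepsilon)q$ and $\beta\ge q^{-1/3}$ throughout the stated range.

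By the triangle inequality, $z(x)\le qe^{-\beta|x|/2}$. Hence the tail $\Delta:=\sum_{|x|>\sqrt q}z(x)$ decays faster than any power of $q$.

Suppose that, for some $\theta\in[0,1]$,
$$
a_\ell(x)\le\theta z(x)\qquad\text{for }0<|x|\le\sqrt q . \tag{12}
$$
This holds for $\ell=0$ with $\theta=1$. Put $\tilde a=(1-\theta)\mathbf 1_{\{0\}}+\theta z$.

In part 1) of Lemma II.1, the tuples with some $|x_i|>\sqrt q$ contribute at most $k\Delta\Gamma^{k-1}$, since $a_\ell\le z$. For the other tuples we replace $a_\ell$ by $\tilde a$. The labels are independent, so
$$
\mathbb P\Big(h_0x+\sum_ih_ix_i=0\Big)=\frac1q\sum_jr(jx)\prod_{i=1}^kr(jx_i).
$$
Consequently
$$
b_{\ell+1}(x)\le\frac1q\sum_jr(jx)\Big(\sum_{x'}\tilde a(x')\,r(jx')\Big)^k+k\Delta\Gamma^{k-1}.
$$

By convexity, the term $j=0$ is at most
$$
\frac{(1-\theta+\theta\Gamma)^k}{q}\le\frac1q+(1-\varepsilon)\theta .
$$
For $j\ne0$, the inner sum lies in $[0,q/\varphi(q)]$ by (8). By (10), these terms together contribute at most $|x|\,q^{-1+o(1)}$. For large $q$ and $0<|x|\le\sqrt q$, we obtain
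$$
b_{\ell+1}(x)\le(1-\varepsilon)\theta+q^{-2/5}.
$$

Since $b_{\ell+1}\le1$ and $d_v-1\ge2$, inequality (12) holds at iteration $\ell+1$ with
$$
\theta'=\min\Big\{1,\big((1-\varepsilon)\theta+q^{-2/5}\big)^2\Big\}\le(1-\varepsilon)\theta+q^{-4/5}/\varepsilon .
$$
The last step uses convexity of the square and $\theta\le1$. After finitely many iterations, $\theta\le2q^{-4/5}/\varepsilon^2$. Then
$$
A_\ell\le\theta\Gamma+\Delta\le2q^{-4/5+1/3}/\varepsilon^2+\Delta ,
$$
which is less than $1/(8k^2)$ for large $q$. Part 2) of Lemma II.1 completes the proof. ∎

### C. Failure of Decoding

To show that the messages remain uninformative, we use a form of Sibson's information radius of order two [21]. We say that a channel $W$ has *radius at most $\eta$* if there are an output distribution $Q$ and functions $f_y$ such that
$$
W(y\mid x)=Q(y)f_y(x),\qquad\mathbb E_Q\,f_y(x)^2\le1+\eta\qquad\text{for all }x .
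$$
Note that $\mathbb E_Qf_y(x)=1$. A trivial channel has radius $0$. A product of $d$ channels of radius at most $\eta$, with a common input, has radius at most $(1+\eta)^d-1$.

Put
$$
\rho:=B*B,\qquad\kappa:=\rho(0)=\sum_xB(x)^2,\qquad\psi_D:=\frac{\tau(D)}{\varphi(D)} .
$$
By (2), $\kappa\le2/\delta$. Since $k\ge3$, the series
$$
K:=\sum_{D\ge1}\varphi(D)\psi_D^k,\qquad\omega(\kappa):=\sum_{D\ge1}\varphi(D)\min\{\psi_D,\kappa D\}^k
$$
converge. They do not depend on $q$. The function $\omega$ is nondecreasing, and $\omega(\kappa)\to0$ as $\kappa\to0$ by dominated convergence.

**Lemma IV.3.** *With uniform labels, suppose that $W_\ell$ has radius at most $\eta\le1$. Then $V_{\ell+1}$ has radius at most $(1+\sqrt S)^2-1$, where*
$$
S:=3^{k-1}\big(q(2\kappa)^k+\omega(\kappa)+K\eta^k\big).
$$

*Proof.* Write $W_\ell(y\mid x)=Q(y)f_y(x)$. Expectations below are over uniform labels and independent $y_i$ with law $Q$. Define
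$$
G(s):=q\sum_{\sum_{i=1}^k h_ie_i=s}\ \prod_{i=1}^kB(e_i)f_{y_i}(e_i),\qquad\|G\|^2:=\frac1q\sum_sG(s)^2 .
$$
Equation (3) becomes
$$
V_{\ell+1}(\mathbf h,s,\mathbf y\mid e)=\mathbb P(\mathbf h)\prod_iQ(y_i)\,\frac{G(s-h_0e)}q .
$$
Choose the reference distribution
$$
Q'(\mathbf h,s,\mathbf y):=\mathbb P(\mathbf h)\prod_iQ(y_i)\,\frac{\|G\|}{q\,\mathbb E\|G\|}.
$$
It vanishes only where $V_{\ell+1}$ vanishes. For every $e$, direct substitution gives
$$
\sum_{\mathbf h,s,\mathbf y}\frac{V_{\ell+1}(\mathbf h,s,\mathbf y\mid e)^2}{Q'(\mathbf h,s,\mathbf y)}=(\mathbb E\|G\|)^2 .
$$
It remains to prove that $\mathbb E\|G\|\le1+\sqrt S$.

Let $F_y$ be the Fourier transform of $Bf_y$. By Parseval's identity,
$$
\|G\|^2=\sum_j\prod_i|F_{y_i}(jh_i)|^2 .
$$
We have $F_y(0)\ge0$ and $\mathbb E F_y(0)=1$. Separating the term $j=0$, and then using Jensen's inequality and independence, gives
$$
\mathbb E\|G\|\le1+\Big(\sum_{j\ne0}\big(\mathbb E|F_y(ju)|^2\big)^k\Big)^{1/2}, \tag{13}
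$$
where $u$ is a uniform unit.

Each $f_y(x)$ has mean $1$ and variance at most $\eta$, so $|\mathbb Ef_y(x)f_y(x')-1|\le\eta$. For $j\neq0$ of order $D$, it follows that
$$
\begin{aligned}
\mathbb E|F_y(ju)|^2&=\sum_{x,x'}B(x)B(x')\,r\big(j(x-x')\big)\,\mathbb E\,f_y(x)f_y(x')\\
&\le\sum_x\rho(x)\,r(jx)+\eta\sum_x\rho(x)\,|r(jx)| .
\end{aligned}
$$
By (8) and (9), the first sum is at most $\min\{\kappa D,\kappa+\psi_D\}$, and the second is at most $\kappa+\psi_D$. Since $\eta\le1$,
$$
\mathbb E|F_y(ju)|^2\le2\kappa+\min\{\psi_D,\kappa D\}+\eta\psi_D .
$$
For each $D\mid q$ there are $\varphi(D)$ elements of order $D$. The inequality $(a+b+c)^k\le3^{k-1}(a^k+b^k+c^k)$ now bounds the sum in (13) by $S$. ∎

**Theorem IV.4** (Uniform labels, upper bound). *There is $C=C(d_v,d_c)$ such that the following holds for every $q$. With uniform labels and $C\,q^{1/(d_c-1)}\le\delta<\delta_q$, we have, on both Lee channels and for every $\ell$,*
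$$
P_\ell(\delta)\ge1-\sqrt{8/\delta}\ge\tfrac12 .
$$

*Proof.* For $\eta_0\in(0,1)$, put $\eta:=(1+\eta_0)^{d_v-1}-1$. Since $\eta=O(\eta_0)$ as $\eta_0\to0$ and $k\ge3$, we can fix $\eta_0$ so that
$$
\eta\le1,\qquad3^{k-1}K\eta^k\le\eta_0^2/18 .
$$
Next choose $C\ge32$ so that
$$
3^{k-1}\big((4/C)^k+\omega(2/C)\big)\le\eta_0^2/18 .
$$
For $\delta\ge Cq^{1/k}$ we have $\kappa\le2/(Cq^{1/k})$. The quantity $S$ of Lemma IV.3 is then at most $\eta_0^2/9$.

Suppose that $W_\ell$ has radius at most $\eta$, as $W_0$ does. By Lemma IV.3, $V_{\ell+1}$ has radius at most $(1+\eta_0/3)^2-1\le\eta_0$. Hence $W_{\ell+1}$ has radius at most $\eta$. By induction, every branch channel has radius at most $\eta_0$.

The final decision sees a product of $d_v$ branch channels. We can write this product as $Q(y)f_y(x)$ with $\mathbb E_Qf_y(x)^2\le(1+\eta_0)^{d_v}\le4$. The probability of a correct decision is
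$$
\mathbb E_Q\max_xB(x)f_y(x)\le\Big(\sum_xB(x)^2\,\mathbb E_Qf_y(x)^2\Big)^{1/2}\le\sqrt{4\kappa}\le\sqrt{8/\delta}.
$$
This proves the theorem. ∎

Theorems IV.2 and IV.4, together with (1), give the following.

**Corollary IV.5.** *With uniform labels, $\delta^\star_{\rm BP}=\Theta(q^{1/(d_c-1)})$ as $q\to\infty$ through all integers. The ratio of the design rate to the channel capacity at the threshold tends to*
$$
\Big(1-\frac{d_v}{d_c}\Big)\frac{d_c-1}{d_c-2}<1 .
$$

Table I compares the two labelings for the degree pairs considered in [5].

**Table I.** Growth of the BP threshold, and limiting ratio of design rate to capacity at the threshold.

| $(d_v,d_c)$ | Uniform labels: threshold | Ratio | Chinese remainder labels: threshold | Ratio |
|---|---|---|---|---|
| $(3,6)$ | $\Theta(q^{1/5})$ | $5/8$ | $q^{1/2-o(1)}$ | $1$ |
| $(4,8)$ | $\Theta(q^{1/7})$ | $7/12$ | $q^{1/2-o(1)}$ | $1$ |
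| $(5,10)$ | $\Theta(q^{1/9})$ | $9/16$ | $q^{1/2-o(1)}$ | $1$ |

## V. Conclusions

For fixed degrees $3\le d_v<d_c$ and large moduli, the labels determine the growth of the BP threshold of regular ring-linear LDPC codes over Lee channels. Uniform units give the order $q^{1/(d_c-1)}$, independently of the variable node degree and of the fraction of units in the ring. Explicit unit labels on the same locally tree-like graphs attain the exponent $d_v/d_c$ of the Shannon limit, which no labeling can exceed.

We have not closed the remaining polylogarithmic gap. One factor $\log q$ comes from the tail of the Boltzmann distribution: our analysis requires bounded errors throughout a tree with polynomially many nodes in $q$. Theorem III.4 has no such factor. It remains open whether some labeling achieves a constant fraction of the Shannon limit under BP, and at which moduli designed labels first overtake uniform ones.
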